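# Reach-Avoid Contact Certificates Attain the Value of a Grazing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much probability a reach-avoid contact certificate can guarantee for a diffusion controlled through guard-triggered random resets. Xia and Cosner proved that such certificates are sufficient under a uniform separation of the resets from the guard. We prove a converse. For $C^2$ Lipschitz coefficients, an open target, a closed unsafe set and locally tight reset laws, the supremum of the certifiable probabilities is the value of a game. In this game an opponent may ignore contacts that do not cross the guard, and may replace a reset law by a limit of nearby ones. The diffusion may be degenerate, the kernel and policy need only be Borel, and executions may be Zeno. Instead of separation, we require a strict expected decrease of the certificate at resets; the guarantee then comes with a deadline and a cap on the number of resets. For resets that depend continuously on the contact point, the game value equals the optimal nominal probability, for all such resets and specifications, if and only if the flow crosses the guard immediately from every point that triggers a reset. If such resets have densities, equality holds at almost every initial state without this condition.

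## I. INTRODUCTION

In a contact-based stochastic hybrid system, the state diffuses until it meets a guard and is then redrawn from a law chosen by the controller. Xia and Cosner [1] introduced certificates for this class. A certificate is a nonnegative function $V$ that is at least $\lambda$ on the unsafe set. On the corridor $\{V<\lambda\}$ outside the target, it decreases in expectation along the flow and does not increase in expectation at resets. Their main theorem states that the target is then reached safely with probability at least $1-1/\lambda$ from states with $V\le1$. It assumes separation and boundedness conditions that exclude Zeno executions.

That theorem does not say when a certificate exists. In an elliptic example, [1] finds numerically that the remaining conservatism is due to the chosen function class. This is false in general: a system can satisfy the assumptions of [1], succeed with probability one, and admit no certificate for any positive probability (Example 1).

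There are two causes. (1) The flow inequality extends by continuity to the guard, so a certificate also covers paths that touch the guard and continue without a reset. (2) The jump inequality extends to limits of reset laws, so it covers both sides of any switching surface of the policy. We show that nothing else is lost. The difficulty is that the value may be discontinuous and the generator degenerate, so no regularity theory provides a smooth candidate.

We make three contributions. First, we prove soundness without separation, given a strict decrease at resets, and show that the same probability bound holds with a deadline. Second, for an open target, a closed unsafe set and locally tight resets, we identify the best certifiable probability with the value of a game built from (1) and (2). This covers both a declared Borel policy and policy synthesis, and the certificates can be taken polynomial on any prescribed ball. Third, for continuous resets, we characterize the guards at which this value always equals the nominal optimum. The converse concerns strict thresholds on compact initial sets and gives no bound on the degree.

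### A. Related Work

*Supermartingale certificates.* Sufficient conditions are known for stochastic safety [2] and for reach-avoid tasks in discrete [3] and continuous time [4]. The model and certificate conditions used here come from [1], as does the idea of a margin at resets, which is used there to count contacts. Our soundness proof is a variant of theirs.

*Converse theorems.* The closest result is that of Xue [5], who proves completeness of polynomial reach-avoid certificates for uniformly elliptic diffusions on bounded smooth domains, without resets or control. Discrete-time converses appear in [6], [7]. Complete certificates for probability-one properties of diffusions are given in [8], [9]; these are in general only Borel. Representing a value by smooth subsolutions goes back at least to Fleming and Vermes [10]; see [11] for exit problems. We know of no quantitative converse for diffusions with controlled forced resets.

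*Grazing and regularization.* Letting a player choose among the times at which a path touches a boundary is an idea of Barles and Perthame [12] for deterministic exit problems. Closing the graph of the jump map is part of the Krasovskii regularization of hybrid systems [13]. Our game combines the two. Regular boundary points of degenerate diffusions are studied in [14] and, for a hypoelliptic process, in [15]. We also use iterated optimal stopping, familiar from impulse control [16], and the standard time average of a semigroup.

## II. PROBLEM FORMULATION

We consider the system

$$
\mathrm dx_t=f(x_t)\,\mathrm dt+g(x_t)\,\mathrm dW_t,\qquad x^+\sim Q(x^-,u)\quad\text{for }x^-\in G, \tag{1}
$$

on $\mathcal X=\{h\ge0\}\subseteq\mathbb R^l$. Throughout, $f,g\in C^2(\mathbb R^l)$ are Lipschitz, $h\in C^4(\mathbb R^l)$ has $0$ as a regular value, and $Q$ is a Borel stochastic kernel on $\mathcal X$. Actions lie in sets $A(x^-)$ within a Borel space $U$. A *policy* is a Borel map $\pi$ with $\pi(x)\in A(x)$, and we assume one exists.

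We write $Q^\pi(x)=Q(x,\pi(x))$ and $q[w]=\int w\,\mathrm dq$. The supremum norm is $\|\cdot\|$, and lsc means lower semicontinuous.

### A. Executions and operators

The generator is $\mathcal LV=\nabla V\cdot f+\frac12\operatorname{tr}(gg^\top\nabla^2V)$. Let $y$ be the *free flow*, the diffusion without resets, with law $\mathbb P_x$. Stopping times refer to its right-continuous canonical filtration. Set

$$
\sigma=\inf\{t\ge0:y_t\in G\},\qquad \theta=\inf\{t\ge0:h(y_t)<0\}.
$$

The *active guard* $G$ is a closed subset of $\{h=0\}$ such that $y_\theta\in G$ a.s. on $\{\theta<\infty\}$, from every $x\in\mathcal X$. Thus $\sigma\le\theta$.

One may always take $G=\{h=0\}$. If $\nabla h^\top g\equiv0$, then $\frac{\mathrm d}{\mathrm dt}h(y_t)=\mathcal Lh(y_t)$, so one may also take the incoming section $G=\{h=0,\ \mathcal Lh\le0\}$. These choices correspond to the two cases of Assumption 1 in [1].

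The target $\mathcal X_t$ is relatively open in $\mathcal X$. The unsafe set $\mathcal X_u\subseteq\mathcal X$ is closed and disjoint from it. Define the closed sets

$$
F=\mathcal X\setminus\mathcal X_t,\qquad D=G\cap F.
$$

For $x\in D$, let $K_\pi(x)$ be the set of weak limits of $Q^\pi(x_j)$ along sequences $x_j\to x$ in $D$. It contains $Q^\pi(x)$, and nothing else if $Q^\pi$ is weakly continuous at $x$. The graph of $K_\pi$ is the closure of the graph of $Q^\pi$ over $D$.

**Definition 1 (Opponent).** A *contact rule* is a stopping time $\rho$ such that, a.s. from every $x\in\mathcal X$, $\rho\le\theta$ and $y_\rho\in G$ on $\{\rho<\infty\}$. An *opponent* of $\pi$ is a pair $(\rho,R)$, where $\rho$ is a contact rule and $R$ is a stochastic kernel with $R(x)\in K_\pi(x)$ on $D$.

A *run* consists of pieces, each a free path on $[0,\rho]$. If a piece meets $\mathcal X_t\cup\mathcal X_u$ or is infinite, it is the last. Otherwise $y_\rho\in D$, and the next piece starts from a sample of $R(y_\rho)$ with fresh noise.

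The success event $\mathcal A$ is that some piece visits $\mathcal X_t$ with no earlier visit to $\mathcal X_u$. A run with infinitely many resets therefore fails. The *nominal* closed loop is the opponent $(\sigma,Q^\pi)$.

### B. Problem statement

A *policy class* is a nonempty set $\Pi$ of policies closed under patching: a policy that agrees with one member on an open ball and with another off that ball is again a member. A single declared policy is a class, and so is the set of all policies. The value of the *grazing game* is

$$
v_\Pi(x)=\sup_{\pi\in\Pi}\ \inf_{(\rho,R)}\ \mathbb P_x^{\rho,R}[\mathcal A], \tag{2}
$$

where the infimum is over opponents of $\pi$.

A *strategy* chooses each action measurably from the past and from independent randomness. Let $p^*(x)$ be the supremum over strategies of the success probability with the rule $\sigma$ and the kernel $Q$.

**Problem 1 (Certifiable probability).** Given a compact $\mathcal X_0\subseteq\mathcal X$, determine the probabilities that can be certified on $\mathcal X_0$, and compare them with $p^*$.

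### C. Assumptions

**Assumption 1 (Local tightness).** For each compact $D'\subseteq D$, the family $\{Q(x,u):x\in D',\ u\in A(x)\}$ is tight.

**Assumption 2 (Continuous resets).** For each $x\in D$ and $u\in A(x)$, there is a policy $\kappa$ with $\kappa(x)=u$ such that $Q^\kappa|_D$ is weakly continuous at $x$.

*Remark 1 (Where the assumptions enter).* Soundness uses neither assumption. The converse uses Assumption 1, which holds if the resets have locally bounded first moments, uniformly in $u$. Assumption 2 is used only for the comparison with $p^*$. It holds if $A(x)\equiv U$ and each $Q(\cdot,u)$ is weakly continuous.

## III. EXACT REACH-AVOID GUARANTEES

**Definition 2 (Strict contact certificate).** A function $V\in C^2(\mathbb R^l)$ and a policy $\pi$ form a *certificate* at level $\lambda>0$ if, for some $\zeta,\zeta_d>0$,

$$
\begin{aligned}
V&\ge0&&\text{on }\mathcal X,&&\text{(C1)}\\
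V&\ge\lambda&&\text{on }\mathcal X_u,&&\text{(C2)}\\
\mathcal LV&\le-\zeta&&\text{on }F\cap\{V<\lambda\},&&\text{(C3)}\\
Q^\pi(\cdot)[V]&\le V-\zeta_d&&\text{on }D\cap\{V<\lambda\}.&&\text{(C4)}
\end{aligned}
$$

**Theorem 1 (Value of contact certificates).**

**(a)** *Let $(V,\pi)$ be a certificate. Against every opponent of $\pi$ and from every $x\in\mathcal X$, with probability at least $1-V(x)/\lambda$, the run succeeds at a time $T$, after $J$ resets, with*

$$
\zeta T+\zeta_dJ<\lambda. \tag{3}
$$

**(b)** *Under Assumption 1, for every policy class $\Pi$, $\lambda>0$ and $x\in\mathcal X$,*

$$
v_\Pi(x)=\sup\{1-V(x)/\lambda:\ (V,\pi)\text{ is a certificate at level }\lambda,\ \pi\in\Pi\}. \tag{4}
$$

**(c)** *Under Assumption 1, let $\mathcal X_0\subseteq\mathcal X$ be compact, $p\in(0,1)$ and $\lambda=1/(1-p)$. A certificate with $\pi\in\Pi$ and $V<1$ on $\mathcal X_0$ exists if and only if $v_\Pi>p$ on $\mathcal X_0$. In that case, for any closed ball $B$, one can choose $V$ smooth, constant outside a compact set, polynomial on $B$, and such that for some $\alpha>0$*

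$$
\begin{aligned}
\mathcal LV&\le-\zeta-\alpha(\lambda-V)&&\text{on }F\cap B,\\
Q^\pi(\cdot)[V]&\le V-\zeta_d-\alpha(\lambda-V)&&\text{on }D.
\end{aligned} \tag{5}
$$

*Remark 2 (Fixed constraint sets).* For given $\pi$ and $\alpha$, the inequalities (5) are linear in $V$. Unlike (C3) and (C4), they are imposed on sets that do not depend on $V$. The first has the discounted form used in [5].

The proof uses four lemmas. Lemma 1 gives soundness. Lemma 2 lets us build an increasing sequence of optimal stopping values. An opponent can hold the controller to the limit of this sequence (Lemma 3), and each term can be smoothed into a certificate (Lemma 4).

Given a certificate, define on each piece

$$
\gamma=\rho\wedge\inf\{t:V(y_t)\ge\lambda\}\wedge\inf\{t:y_t\in\mathcal X_t\}.
$$

If $\gamma=\rho<\infty$ and $y_\gamma\in F\cap\{V<\lambda\}$, the piece has met neither $\mathcal X_t$ nor $\mathcal X_u$, and a reset follows. Otherwise we say that the run *settles* at $\gamma$. Let $\psi$, $J$ and $\xi$ be the elapsed time, the number of resets and the state when it first settles.

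**Lemma 1 (Joint budget).** *Against every opponent, the run settles a.s. in finite time after finitely many resets, and*

$$
\mathbb E_x^{\rho,R}\big[V(\xi)+\zeta\psi+\zeta_dJ\big]\le V(x). \tag{6}
$$

*Proof.* Before $\gamma$, a piece lies in $F\cap\{V<\lambda\}$. By Itô's formula, (C1) and (C3), the process $V(y_{t\wedge\gamma})+\zeta(t\wedge\gamma)$ is a nonnegative local supermartingale. By Fatou's lemma, $\gamma<\infty$ a.s. and $\mathbb E[V(y_\gamma)+\zeta\gamma]\le V(y_0)$.

Let $Z_k$ be the quantity

$$
V(\text{state})+\zeta\cdot(\text{elapsed time})+\zeta_d\cdot(\text{number of resets}),
$$

evaluated just after reset $k$ or at settling, whichever comes first. The preceding estimate controls each piece.

For the resets, let $z\in D\cap\{V<\lambda\}$ and $q=\lim_jQ^\pi(z_j)$ with $z_j\to z$ in $D$. Eventually $V(z_j)<\lambda$. As $V$ is continuous and nonnegative on $\mathcal X$, the portmanteau theorem and (C4) give

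$$
q[V]\le\liminf_jQ^\pi(z_j)[V]\le V(z)-\zeta_d.
$$

Hence $\mathbb EZ_k\le V(x)$ for all $k$. Since $Z_k\ge\zeta_d(J\wedge k)$, the count $J$ is a.s. finite. Fatou's lemma gives (6). ∎

For the converse, fix $\Pi$ and impose Assumption 1. For lsc $a:\mathbb R^l\to[0,1]$ and $x\in D$, set

$$
m_\kappa a(x)=\inf_{q\in K_\kappa(x)}q[a],\qquad \mathcal Ma(x)=\sup_{\kappa\in\Pi}m_\kappa a(x).
$$

**Lemma 2 (Reset operator).** *The functions $m_\kappa a$ and $\mathcal Ma$ are lsc on $D$. There is a stochastic kernel $R$ with $R(x)\in K_\kappa(x)$ and $R(x)[a]=m_\kappa a(x)$. If lsc functions $a_n\ge0$ increase to $a$, then $\mathcal Ma_n\uparrow\mathcal Ma$.*

*Proof.* We use [17, Prop. 7.33]: for an lsc function on a closed subset of the product of a metrizable space and a compact metrizable space, the minimum over the second variable is lsc and is attained by a Borel selection.

By Assumption 1 and Prokhorov's theorem, the sets $K_\kappa(x)$, for $x$ in a compact subset of $D$, lie in one weakly compact set. The graph of $K_\kappa$ is closed, and $q\mapsto q[a]$ is lsc. Applying the proposition on the intersections of $D$ with larger and larger closed balls gives $R$ and the semicontinuity of $m_\kappa a$. A supremum of lsc functions is lsc.

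For the last claim, let $c=\lim_nm_\kappa a_n(x)$. The sets $\{q\in K_\kappa(x):q[a_n]\le c\}$ are nonempty, compact and nested. A common point satisfies $q[a]\le c$ by monotone convergence. Thus $m_\kappa a_n\uparrow m_\kappa a$, and the suprema over $n$ and $\kappa$ commute. ∎

Define the opponent's cost of stopping by

$$
\Phi a=\begin{cases}0&\text{on }\mathcal X_u,\\ \mathcal Ma&\text{on }D\setminus\mathcal X_u,\\ 1&\text{elsewhere in }\mathbb R^l.\end{cases}
$$

It is lsc because $D$ and $\mathcal X_u$ are closed. For $n\ge1$, put

$$
\begin{aligned}
I_na(x)&=\big(1-\tfrac1n\big)\min\{1,(n-|x|)^+\}\,\inf_z\{a(z)+n|x-z|\},\\
k_n(x)&=n\min\{1,\operatorname{dist}(x,F)\}.
\end{aligned}
$$

The function $I_na$ is Lipschitz, vanishes for $|x|\ge n$, and is at most $(1-\frac1n)a$. It is monotone in $a$ and increases to $a$ as $n\to\infty$. Starting from $w_0=0$, define

$$
b_n=I_n\Phi w_{n-1},\qquad
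w_n(x)=\inf_\tau\mathbb E_x\Big[\int_0^\tau e^{-s/n}k_n(y_s)\,\mathrm ds+e^{-\tau/n}b_n(y_\tau)\Big]. \tag{7}
$$

Here $\tau$ ranges over all stopping times, and the last term is zero on $\{\tau=\infty\}$.

The data of (7) are bounded and Lipschitz. Discounting and the Lipschitz dependence of the flow on its initial state make $w_n$ continuous, and $0\le w_n\le b_n$. We use the basic theorem of optimal stopping for such continuous bounded problems [18, Sec. 2]:

**(OS)** The bounded process $\int_0^te^{-s/n}k_n(y_s)\,\mathrm ds+e^{-t/n}w_n(y_t)$ is a submartingale. Stopped at the first entrance to $\{w_n=b_n\}$, it is a martingale.

All costs are nonnegative, and $k_n$ and $e^{-t/n}$ increase with $n$. By induction, so do $b_n$ and $w_n$. Let $w=\lim_nw_n$, which is lsc. For each $j$ we have $\Phi w_j\le\lim_nb_n\le\Phi w$, so Lemma 2 gives

$$
b_n\uparrow\Phi w. \tag{8}
$$

**Lemma 3 (A worst contact rule).** *There is a contact rule $\rho^*$ with the following property. Suppose a run uses $\rho^*$, and each reset law $q$, which may depend on the past, satisfies $q[w]\le\mathcal Mw(x^-)$. Then its success probability from $x\in\mathcal X$ is at most $w(x)$.*

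*Proof.* Let $\tau_F=\inf\{t\ge0:y_t\notin F\}$, so that $\tau_F\le\theta$.

*Step 1 (fixed obstacle).* For $n\ge m$, let

$$
\rho_{m,n}=\inf\{t\ge0:w_n(y_t)\ge b_m(y_t)\}.
$$

This is the entrance time of a closed set containing $\{w_n=b_n\}$. By (OS) and optional stopping,

$$
w(x)\ge w_n(x)\ge\mathbb E_x\Big[\int_0^{\rho_{m,n}}e^{-s/m}k_n(y_s)\,\mathrm ds+e^{-\rho_{m,n}/m}b_m(y_{\rho_{m,n}})\Big]. \tag{9}
$$

As $n\to\infty$, the times $\rho_{m,n}$ decrease to a stopping time $\rho_m$. The first term of (9) shows that

$$
n\,\mathbb E_x\int_0^{\rho_m}e^{-s/m}\min\{1,\operatorname{dist}(y_s,F)\}\,\mathrm ds\le1\qquad\text{for all }n\ge m.
$$

So the integral vanishes a.s. Since paths are continuous and $F$ is closed, $\rho_m\le\tau_F$ a.s.

The map $t\mapsto e^{-t/m}b_m(y_t)$ is bounded and continuous on $[0,\infty]$. The second term of (9) therefore gives

$$
w(x)\ge\mathbb E_x\big[e^{-\rho_m/m}b_m(y_{\rho_m})\big]. \tag{10}
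$$

*Step 2 (rising obstacle).* Since $b_m$ increases with $m$, so does $\rho_m$. Let $\hat\rho=\tau_F\wedge\lim_m\rho_m$. This stopping time does not depend on $x$, and $\rho_m\uparrow\hat\rho$ a.s. On $\{\hat\rho<\infty\}$, for each $j$,

$$
\liminf_m e^{-\rho_m/m}b_m(y_{\rho_m})\ge\lim_me^{-\hat\rho/m}b_j(y_{\rho_m})=b_j(y_{\hat\rho}).
$$

Apply Fatou's lemma to (10), then let $j\to\infty$ using (8). This yields

$$
w(x)\ge\mathbb E_x\big[\Phi w(y_{\hat\rho})\,\mathbf 1\{\hat\rho<\infty\}\big]\qquad\text{for all }x. \tag{11}
$$

Set $\rho^*=\hat\rho$ if $\hat\rho<\infty$ and $y_{\hat\rho}\in G$, and $\rho^*=\theta$ otherwise. Since $\hat\rho\le\theta$, this is a contact rule.

*Step 3 (successive pieces).* Let $Y_k=1$ if one of the first $k$ pieces succeeds, and $Y_k=0$ if one of them is the last piece and does not succeed. Otherwise let $Y_k$ be the value of $w$ just after reset $k$. Thus $Y_0=w(x)$.

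Suppose the run has a $(k+1)$st piece. We claim that, given the past and that piece, the mean of $Y_{k+1}$ is at most the integrand in (11). The piece avoids $\mathcal X_t$ before $\hat\rho$, and there are four cases.

- If $\hat\rho=\infty$, the piece is infinite and never visits the target, so $Y_{k+1}=0$.
- If $y_{\hat\rho}\in\mathcal X_u$, the run fails, so $Y_{k+1}=0$.
- If $y_{\hat\rho}\in D\setminus\mathcal X_u$, then $\rho^*=\hat\rho$. Either the piece has already failed, or a reset follows and the mean is $q[w]\le\mathcal Mw(y_{\hat\rho})$.
- Otherwise $\Phi w(y_{\hat\rho})=1$.

By (11), $(Y_k)$ is a supermartingale. Hence $\mathbb P[\mathcal A]\le\lim_k\mathbb EY_k\le w(x)$. ∎

**Lemma 4 (Smoothing).** *Let $n\ge2$, $c>0$, $\lambda>0$, and let $B$ be a closed ball. There is a certificate $(V,\pi)$ at level $\lambda$ with $\pi\in\Pi$ and*

$$
1-V/\lambda\ge w_n-2c.
$$

*Moreover, $V$ is smooth, constant outside a compact set, polynomial on $B$, and satisfies (5) with $\alpha=1/n$.*

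*Proof.* Enlarge $B$ to contain $\{|x|\le n\}$, and put $\eta=\alpha c/20$.

*Step 1 (policy).* We have $w_n\le b_n\le(1-\alpha)\Phi w_n$. Hence $w_n=0$ on $\mathcal X_u$, and $\mathcal Mw_n\ge(1+\alpha)w_n$ on $D$.

For each $x\in D\cap B$, choose $\kappa\in\Pi$ with $m_\kappa w_n>(1+\alpha)w_n-\eta$ at $x$. By Lemma 2 this inequality persists on the part of $D$ in an open ball about $x$. Take a finite subcover and patch the corresponding policies. Since $Q^\kappa(z)\in K_\kappa(z)$, the resulting $\pi\in\Pi$ satisfies

$$
Q^\pi(\cdot)[w_n]\ge(1+\alpha)w_n-\eta\qquad\text{on }D. \tag{12}
$$

Outside $B$, any policy satisfies (12), because $w_n=0$ there.

*Step 2 (a short time step).* Multiply $f$ and $g$ by a smooth compactly supported function equal to one on $B$. The value of the stopping problem with data $k_n,b_n$ is unchanged, because stopping on reaching $\{|x|\ge n\}$ costs nothing. Let $S_t$ and $\tilde{\mathcal L}$ be the modified semigroup and generator.

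The modified coefficients are bounded, so $\mathbb E_x|y_s-x|\le C\sqrt s$ for $s\le1$, uniformly in $x$. For $x\in F$ we have $k_n(y_s)\le n|y_s-x|$. Thus (OS), applied to the modified flow, gives

$$
w_n\le nCt^{3/2}+e^{-\alpha t}S_tw_n\qquad\text{on }F,\quad t\le1.
$$

Also, $w_n$ is uniformly continuous. Using $e^{\alpha t}\ge1+\alpha t$, we can fix $t\in(0,1]$ so small that

$$
\frac{S_tw_n-w_n}{t}\ge\alpha w_n-\eta\ \text{ on }F,\qquad \sup_{s\le t}\|S_sw_n-w_n\|\le\eta. \tag{13}
$$

*Step 3 (time average).* Choose $\varphi\in C_c^\infty$ with $\|\varphi-w_n\|\le\eta t$, and set $\bar\varphi=t^{-1}\int_0^tS_s\varphi\,\mathrm ds$.

We use Kolmogorov's theorem [19, Ch. 5, Secs. 5–6], which requires no ellipticity. For $C^2$ coefficients with bounded derivatives, $S_s\varphi$ has continuous spatial derivatives up to order two, bounded for $s\le t$, and $\partial_sS_s\varphi=\tilde{\mathcal L}S_s\varphi$. Therefore $\bar\varphi\in C^2$ and

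$$
\tilde{\mathcal L}\bar\varphi=(S_t\varphi-\varphi)/t.
$$

The support of $\bar\varphi$ is compact, since the modified flow fixes all distant points. By (13), $\|\bar\varphi-w_n\|\le2\eta$ and $\tilde{\mathcal L}\bar\varphi\ge\alpha w_n-3\eta$ on $F$.

Functions in $C_c^\infty$ that are polynomial on $B$ are dense in $C_c^2$ for the $C^2$ norm. To see this, mollify, approximate by a polynomial in $C^2$ on a larger ball, and blend the two with a fixed cutoff equal to one on $B$. So there is such a function $H$ with

$$
\|H-w_n\|\le3\eta,\qquad \tilde{\mathcal L}H\ge\alpha w_n-4\eta\ \text{ on }F. \tag{14}
$$

*Step 4 (margins).* Put $V=\lambda(1+c-H)$. Since $c\ge20\eta$ and $w_n\le1$, we have $V\ge0$, and $V>\lambda$ wherever $w_n=0$. This gives (C1), (C2) and $\{V<\lambda\}\subseteq B$. Also $1-V/\lambda=H-c\ge w_n-2c$.

On $F\cap B$ the two generators agree. From (14) and $\alpha c=20\eta$,

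$$
\mathcal LH\ge\alpha H-7\eta=\alpha(H-c)+13\eta.
$$

On $D$, (12) and (14) give

$$
Q^\pi(\cdot)[H]\ge(1+\alpha)w_n-4\eta\ge(1+\alpha)H-10\eta=H+\alpha(H-c)+10\eta.
$$

Since $\lambda-V=\lambda(H-c)$, these inequalities imply (5) with $\zeta=\zeta_d=10\eta\lambda$. As $\{V<\lambda\}\subseteq B$, they also imply (C3) and (C4). ∎

### A. Proof of the Main Theorem

*Step 1 (soundness).* By (6) and Markov's inequality, the event

$$
V(\xi)+\zeta\psi+\zeta_dJ<\lambda
$$

has probability at least $1-V(x)/\lambda$. On it, $V<\lambda$ up to and including settling, so the run has avoided $\mathcal X_u$. By the definition of settling, either $\xi\in\mathcal X_t$, or $\gamma<\rho$ and the piece visits $\mathcal X_t$ at times arbitrarily soon after $\gamma$. In the second case $V$ remains below $\lambda$ for a short time, by continuity. In both cases the run succeeds at a time satisfying (3). This proves (a).

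*Step 2 (value).* Let $s(x)$ be the right side of (4). Part (a) gives $s\le v_\Pi$, and Lemma 4 gives $w\le s$. For $\pi\in\Pi$, Lemma 2 supplies a kernel $R$ with values in $K_\pi$ and $R(\cdot)[w]=m_\pi w\le\mathcal Mw$. By Lemma 3, the opponent $(\rho^*,R)$ holds $\pi$ to a success probability of at most $w$. Hence

$$
v_\Pi\le w\le s\le v_\Pi\qquad\text{on }\mathcal X, \tag{15}
$$

which proves (b).

*Step 3 (compact initial sets).* If $V<1$ on $\mathcal X_0$, then $v_\Pi>1-1/\lambda=p$ there. Conversely, suppose $v_\Pi=w>p$ on $\mathcal X_0$. The increasing open sets $\{w_n>p\}$ cover this compact set. So $w_n>p+2c$ on $\mathcal X_0$ for some $n\ge2$ and $c>0$. Lemma 4 gives a certificate of the required form with $V<\lambda(1-p)=1$ on $\mathcal X_0$. ∎

*Remark 3 (The theorem of Xia and Cosner).* The proof of (a) works equally for a closed target and a Borel unsafe set. It uses $\zeta_d>0$ only to show $J<\infty$. If $\zeta_d=0$, the bound $\mathbb EZ_k\le V(x)$ still forces the resets to accumulate in finite time on $\{J=\infty\}$.

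Assumption 1 of [1] excludes this against every opponent. Its separation condition on the landing state is closed, so limit laws inherit it. The proof of [1, Lem. 1] shows that, from such a state, $\sigma$ exceeds a fixed positive time with a fixed positive probability. Since $\rho\ge\sigma$, the conditional Borel–Cantelli lemma applies.

Under that assumption, then, Lemma 1 and part (a) hold with $\zeta_d=0$. This recovers the guarantee of [1, Thm. 1] and adds the deadline $T<\lambda/\zeta$ at no cost in probability. It also shows that allowing $\zeta_d=0$ there does not increase the supremum in (4).

### B. Comparison with the Nominal Optimum

Call $z\in G$ *regular* if $\mathbb P_z[\theta=0]=1$. Write $v$ for $v_\Pi$ when $\Pi$ is the class of all policies.

**Theorem 2 (When certificates are lossless).** *Let Assumptions 1 and 2 hold.*

**(a)** *For every $x\in\mathcal X$,*

$$
v(x)=\min_\rho\ \sup_{\text{strategies}}\ \mathbb P_x^{\rho}[\mathcal A]\ \le\ p^*(x),
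$$

*where resets follow $Q$. One contact rule attains the minimum for all $x$.*

**(b)** *If every point of $G$ is regular, then $v=p^*$ on $\mathcal X$. Conversely, if $z\in G$ is not regular, then for the same flow and guard there are a specification and a continuous one-action kernel with $v(z)<p^*(z)=1$.*

**(c)** *Every point of $G$ is regular in each of the following cases:*

1. *$\nabla h^\top g\ne0$ on $G$;*
2. *$\nabla h^\top g\equiv0$, $G=\{h=0,\ \mathcal Lh\le0\}$, and $\nabla(\mathcal Lh)^\top g\ne0$ on $\{h=\mathcal Lh=0\}$.*

**(d)** *If every $Q(x,u)$ has a Lebesgue density on $\mathbb R^l$, then $v=p^*$ almost everywhere on $\mathcal X$, whether or not the points of $G$ are regular.*

*Proof.* (a) For any contact rule $\rho$, the pair $(\rho,Q^\pi)$ is an opponent of $\pi$. So $v$ is at most the inner supremum for every $\rho$, including $\sigma$. By Assumption 2, each $u\in A(x)$ has a policy $\kappa$ with $K_\kappa(x)=\{Q(x,u)\}$. Thus $Q(x,u)[w]\le\mathcal Mw(x)$. By Lemma 3 and (15), $\rho^*$ holds every strategy to at most $w=v$.

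(b) If all points are regular, the strong Markov property at $\sigma$ gives $\theta=\sigma$ a.s. Then $\rho^*=\sigma$ a.s., and (a) gives $v=p^*$.

Now let $z$ be irregular. Take disjoint closed balls $B_1,B_2\subset\{h>0\}$ with centers $a_1,a_2$. Consider the event that the free flow from $z$ visits $\operatorname{int}B_1$ with no earlier visit to $B_2$. It is disjoint from the same event with the indices exchanged, so we may label the balls so that it has probability at most $1/2$. Set

$$
\mathcal X_t=\operatorname{int}B_1,\qquad\mathcal X_u=B_2,\qquad Q(x)=e^{-|x-z|}\delta_{a_1}+\big(1-e^{-|x-z|}\big)\delta_{a_2}.
$$

Nominally, $z$ is reset to $a_1$ at once, so $p^*(z)=1$.

Under the rule $\theta$, the first piece does not succeed with probability at least $1/2$. On that event, the run either ends in failure or is reset from $y_\theta$. By the strong Markov property at $\theta$, the point $y_\theta$ is a.s. regular, so it differs from $z$. The reset therefore lands in $\mathcal X_u$ with positive probability. Hence $v(z)<1$.

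(c) In case 1, Itô's formula gives $h(y_t)=\nabla h^\top g(z)W_t+o_{\mathbb P}(t^{1/2})$ as $t\downarrow0$.

In case 2, $h(y_t)=\int_0^t\mathcal Lh(y_s)\,\mathrm ds$, so points with $\mathcal Lh<0$ are regular. If $\mathcal Lh(z)=0$, Itô's formula for $\mathcal Lh\in C^2$ gives

$$
h(y_t)=\nabla(\mathcal Lh)^\top g(z)\int_0^tW_s\,\mathrm ds+o_{\mathbb P}(t^{3/2}).
$$

In both expansions, the rescaled leading term is a nondegenerate centered Gaussian. Thus $\mathbb P_z[\theta\le t]\ge\mathbb P_z[h(y_t)<0]\to1/2$, and Blumenthal's zero-one law gives regularity.

(d) We show that the Borel set $N=\{x\in\mathcal X:\mathbb P_x[\sigma<\theta]>0\}$ is Lebesgue null. Cut off the coefficients outside a ball of integer radius $r$. For compactly supported $C^2$ coefficients, the solutions have a version $y_t^r(x)$ that is a.s. continuous in $(t,x)$ and a $C^1$ diffeomorphism in $x$ for all $t$ [20, Thm. 4.6.5]. Fix such a realization and a rational $T>0$, and consider the closed set

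$$
E=\Big\{x:\min_{t\le T}h(y_t^r(x))=0\Big\}.
$$

For $x\in E$, choose a minimizing time $t_x$. The $C^1$ function $x'\mapsto h(y_{t_x}^r(x'))$ vanishes at $x$, has nonzero gradient there, and is nonnegative on $E$. So $E$ has upper density at most $1/2$ at each of its points. By Lebesgue's density theorem, $E$ is null.

By Fubini's theorem, for almost every $x$ the event $\{x\in E\}$ has probability zero for all $r$ and $T$. But if $\sigma<\theta$, this event occurs for any rational $T\in(\sigma,\theta)$ and all large $r$. Hence $N$ is null.

From $x\notin N$, every piece a.s. starts outside $N$, because the resets have densities. Then $\rho^*=\sigma$ on every piece, and (a) gives $v(x)=p^*(x)$. ∎

**Corollary 1 (Complete synthesis).** *Let Assumptions 1 and 2 hold, let every point of $G$ be regular, let $\mathcal X_0\subseteq\mathcal X$ be compact, and let $p\in(0,1)$. Then $p^*>p$ on $\mathcal X_0$ if and only if some certificate at level $1/(1-p)$ has $V<1$ on $\mathcal X_0$. If $A(x)\equiv U$ and each $Q(\cdot,u)$ is weakly continuous, its policy can be chosen to use finitely many actions.*

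*Proof.* Combine Theorems 1(c) and 2(b). In the last case, $\mathcal Ma(x)=\sup_uQ(x,u)[a]$ both for the class of all policies and for the class of finite-valued ones. The two classes therefore give the same sequence (7) and, by (15), the same value. ∎

*Remark 4 (Closed targets).* For a closed target, the converse applies to its relative interior. Consider targets $\{a\le r\}$ with $a$ continuous, for levels $r$ at which they miss $\mathcal X_u$. At a fixed initial state, the nominal optimum for $\{a<r\}$ is monotone in $r$. It therefore equals the optimum for $\{a\le r\}$ at all but countably many levels.

## IV. EXAMPLES

The guards in the three examples of [1] meet the noise conditions of Theorem 2(c). The first two examples below show that both powers of the opponent are needed in general. The third lies outside the scope of [1].

### A. Example 1: A Contact That Cannot Be Certified

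*System.* Let $\mathrm dx_1=\mathrm dt+\mathrm dW$, $\mathrm dx_2=0$, $h=x_2+1-\cos x_1$ and $G=\{h=0\}$. The target is the open unit ball about $(-1,5)$, and every reset lands at its center. Let $\mathcal X_u=\mathcal X\cap\{x_1\ge1\}$. Assumption 1 of [1] holds, since $h(x^+)\ge5$ and both $\mathcal Lh$ and $\nabla h^\top g$ are bounded.

*Results.* From $x=(-1,0)$, the first coordinate a.s. reaches $\{0,-2\pi\}$ before $1$, so $p^*(x)=1$. But $h(y_t)\ge0$ for all $t$, so $\theta=\infty$. The rule $\theta$ never resets, and $v(x)=0$. No certificate has $V(x)<\lambda$. By Remark 3, this remains true with $\zeta_d=0$ and with the closed ball as target.

### B. Example 2: A Switching Surface

*System.* Let $\dot x=(-1,0)$ and $h=x_1$. The target and unsafe set are disjoint balls in $\{x_1>0,\ x_2>1\}$. One action resets into the target and the other into the unsafe set. The declared policy $\pi$ uses the first action exactly when $x_2\ge0$.

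*Results.* Every guard point is regular, and the nominal run from $(1,0)$ succeeds surely. However, $K_\pi(0)$ contains the unsafe reset, so $v_{\{\pi\}}(1,0)=0$. When the policy is free, Theorem 2(b) gives $v(1,0)=1$.

### C. Example 3: Bouncing Without a Takeoff Margin

*System.* Let $\mathrm dx_1=x_2\,\mathrm dt$ and $\mathrm dx_2=-\mathrm dt+s\,\mathrm dW$, with $h=x_1$ and $G=\{x_1=0,\ x_2\le0\}$. A reset sets $x_2^+=r|x_2^-|$, where the law of $r\in[0,2]$ is selected by the action. Takeoff speeds can be arbitrarily small, so the separation condition of [1] fails.

*Results.* Assumptions 1 and 2 hold. Every point of $G$ is regular, by Theorem 2(c) if $s\ne0$ and by direct integration if $s=0$. So Corollary 1 applies to every open target and closed unsafe set.

For instance, take $s=0$, $\mathcal X_t=\mathcal X\cap\{x_1+x_2^2/2>1\}$ and $\mathcal X_u=\varnothing$. Let $r=2$ with probability $1/3$, and $r=1/2$ otherwise. From $(0,1)$, the base-two logarithm of the takeoff speed is a simple random walk with negative drift, and the run succeeds exactly when this walk reaches $1$. That event has probability $1/2$.

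On the complement, the speeds a.s. decay geometrically, so the flight times are summable. The run is thus Zeno with probability $1/2$, and every $p<1/2$ is nevertheless certifiable.
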